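# The Round Complexity of PAC Pure Exploration over Arbitrary Decision Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

An $\epsilon$-best arm among $n$ can be found with the optimal $O(\frac{n}{\epsilon^2}\log\frac1\delta)$ pulls in $O(\log^* n)$ adaptive rounds. We study what remains of this when the answer is a weighted combination of arms, chosen from an arbitrary known set. We show that $R$ rounds and $O\big(\frac{n}{\epsilon^2}(\log\frac1\delta+\frac{\log n}{R^3})\big)$ pulls suffice for every decision set. We also prove a matching worst-case lower bound for $\epsilon=O(1/R)$. Thus the optimal query complexity takes $\Theta(1+(\log_{1/\delta}n)^{1/3})$ rounds in general. The results concern pulls and rounds; our algorithm is not computationally efficient.

## 1 Introduction

In the adaptive round model of multi-armed bandits, a learner submits a batch of pulls and waits for all the rewards before planning the next batch. Uniform sampling takes one round, but its union bound over the $n$ arms costs a factor $\log n$ in pulls. For top-$k$ selection, Agarwal et al. [1] and Jin et al. [2] showed that each further round replaces this overhead by its logarithm. Their algorithms eliminate arms by comparing them with a threshold. Such comparisons are unavailable when the usefulness of an arm depends on which other arms may be chosen with it, as in the following applications.

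**Medical trials.** An arm is a drug given to a subpopulation. A guideline assigns a drug to each subpopulation, and its value is a population-weighted average of arm means. Only some guidelines are admissible.

**Online advertisement.** A campaign divides its impressions among websites, subject to contracts and budgets. Its click-through rate is a weighted average of the websites' rates.

**Crowdsourcing.** An arm is a worker–task pair, and the platform seeks a matching of high average quality.

### 1.1 Problem Formulation

There are $n$ arms. Pulls of arm $i$ return i.i.d. rewards in $[0,1]$ with unknown mean $\theta_i$. A round may contain any number of pulls, whose rewards arrive when the round ends.

In *PAC linear selection*, the learner knows a finite decision set
$$X\subseteq\{x\in\mathbb R^n:\|x\|_1\le1\}.$$
With probability at least $1-\delta$, it must return an *$\epsilon$-optimal* decision, meaning $x\in X$ with $\langle x,\theta\rangle\ge\max_{x'\in X}\langle x',\theta\rangle-\epsilon$. Infinite sets are handled by passing to a finite net.

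The standard basis gives best-arm selection. The vectors $\mathbf 1_S/k$, for $S$ in a family of $k$-subsets, give top-$k$ sets, matroid bases, matchings or paths under the average-reward criterion [5, 6]. Logarithms are natural unless a base is shown.

### 1.2 State of the Art

Best-arm selection has query complexity $\Theta(\frac n{\epsilon^2}\log\frac1\delta)$ [3, 4]. Agarwal et al. [1] reached the corresponding bound in about $\log^*n$ rounds when the gap is known, and proved this nearly necessary. Jin et al. [2] removed the need to know the gap. They solve PAC top-$k$ selection, under a rank-by-rank criterion, with $O(\frac n{\epsilon^2}\log\frac k\delta)$ pulls in $O(\log^*_{k/\delta}n)$ rounds. Under a limit of $R$ rounds, their overhead is an $R$-times iterated logarithm.

Less is known for other decision sets. Chen, Gupta and Li [6] treat matroids without optimizing rounds. They also observe that the semi-bandit algorithm of [7], which applies to any family of $k$-subsets, gives expected error $\epsilon$ with $O(n/\epsilon^2)$ pulls. That method takes on the order of $n/(k\epsilon^2)$ rounds. We know of no earlier tight trade-off for general $X$, nor of a result ruling out $O(n/\epsilon^2)$ pulls in $O(\log^*n)$ rounds.

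### 1.3 Our Results

**Theorem 1.** *For every $X$, $R\ge1$, $\epsilon\in(0,1)$ and $\delta\in(0,1/4)$, there is an algorithm for PAC linear selection that always stops within $R$ rounds and*
$$O\Big(\frac n{\epsilon^2}\Big(\log\frac1\delta+\frac{\log n}{R^3}\Big)\Big)$$
*pulls. The implied constant is absolute.*

**Theorem 2.** *For all sufficiently large $n$ and all $1\le R\le(\log n)^{1/3}$, there is a finite set $X$ of probability vectors with the following property. For every $\epsilon\le\frac1{128R}$, each $R$-round algorithm with $\delta\le1/3$ makes $\Omega\big(\frac{n\log n}{\epsilon^2R^3}\big)$ pulls in expectation on some Bernoulli instance.*

Mannor and Tsitsiklis [4] showed that best-arm selection needs $\Omega(\frac n{\epsilon^2}\log\frac1\delta)$ expected pulls when $n\ge2$, $\epsilon<1/8$ and $\delta$ is below an absolute constant. This covers the first term of Theorem 1, which dominates when $R>(\log n)^{1/3}$. We obtain the following.

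**Corollary 3.** *Let $n$ be sufficiently large, $\delta$ sufficiently small, and $\epsilon\le\frac1{128}(\log n)^{-1/3}$. For every $R$, the $R$-round query complexity in the worst case over $X$ is*
$$\Theta\Big(\frac n{\epsilon^2}\Big(\log\frac1\delta+\frac{\log n}{R^3}\Big)\Big).$$
*In particular, $\Theta(1+(\log_{1/\delta}n)^{1/3})$ rounds are necessary and sufficient for $O(\frac n{\epsilon^2}\log\frac1\delta)$ pulls.*

| Decision set | Source | Rounds | Pulls, in units of $n/\epsilon^2$ |
|---|---|---|---|
| Best arm | [3] | $O(\log n)$ | $O(\log\frac1\delta)$ |
| Best arm | [2] | $O(\log^*_{1/\delta}n)$ | $O(\log\frac1\delta)$ |
| Any family of $k$-subsets | [6, 7] | $O(n/(k\epsilon^2))$ | $O(1)$, for constant $\delta$ |
| Any $X$ | Uniform sampling | $1$ | $O(\log\frac n\delta)$ |
| Any $X$ | Theorem 1 | $R$ | $O(\log\frac1\delta+\frac{\log n}{R^3})$ |
| Worst $X$ | Theorem 2 and [4] | $R$ | $\Omega(\log\frac1\delta+\frac{\log n}{R^3})$ |

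Table 1: Bounds for PAC linear selection.

The exponent $3$ has the same origin in both proofs. Suppose each arm gets $q/\epsilon^2$ pulls. An error of size $R\epsilon$ is affordable on a $1/R$ fraction of a decision, and larger errors have probability $e^{-\Theta(qR^2)}$. Correcting such errors can expose new ones, but each generation is smaller by about this factor. Hence $R$ generations exhaust the $n$ arms once $qR^3$ is of order $\log n$.

## 2 PAC Linear Selection

### 2.1 The Speculative Double Test

Replacing each reward $y$ by a Bernoulli$(y)$ draw, we may assume Bernoulli arms. For $R\le3$, uniform sampling proves Theorem 1, so let $R\ge4$. A standard minimax argument lets us assume a known prior.

**Lemma 1.** *Fix limits on rounds and pulls. Suppose that, for every finitely supported prior on $\theta$, some algorithm within these limits succeeds with probability at least $1-\delta$ under that prior. Then one algorithm within these limits succeeds with probability at least $1-\delta$ for every $\theta$.*

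Fix such a prior. Our algorithm looks for arms whose estimates are doubtful under the posterior. Resampling them may cast doubt on other arms, so the natural process is highly sequential.

To save rounds, we draw a second estimate of every arm in advance and keep it unread. This adapts the double test of [2]. When an arm becomes very doubtful, we read its second estimate and continue at once, ordering a precise estimate for later. A subsequent *pass* replays the process with the large errors corrected. Revealing a few random arms at each step ensures that these corrections change few later choices.

**Parameters.** Let $C$ be a sufficiently large absolute constant, and put
$$r=\min\{\lfloor R/2\rfloor,\ 2+\lfloor(\log n)^{1/3}\rfloor\},\qquad q=\Big\lceil\log\frac{100}\delta+\frac{\log n}{r^3}\Big\rceil,$$
$$s=\lceil\sqrt r\rceil,\quad T=rs,\quad J=\lceil3\log_2r\rceil,\quad u=\epsilon/300,\quad M=\lceil Cq/u^2\rceil.$$
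Then $r\ge2$, $q\ge6$, $n\le e^{qr^3}$ and $r^3\le2^J\le2r^3$. In this section and Appendix B, *all means and estimates are measured in units of $u$*. The target accuracy is therefore $300$.

**Estimates.** For $0\le j\le J$, let $Y_{i,j}$ be the average of $2^jM$ fresh pulls of arm $i$, rounded to the nearest multiple of $2^{-J}$. Write $V_i=Y_{i,J}$ for the most precise one. Let $Z_i$ be an independent copy of $Y_{i,0}$ given $\theta$. Its corrected version is
$$\tilde Z_i=\begin{cases}Z_i&\text{if }|Z_i-V_i|\le2r,\\V_i&\text{otherwise.}\end{cases}$$
All these variables are defined from the start, but the pulls are made only when needed.

The *truncated model* keeps the prior on $\theta$. Given $\theta$, it conditions each $V_i$ to lie within $1$ of $\theta_i$, and each other $Y_{i,j}$ and $Z_i$ to lie within $r^{3/2}$ of $\theta_i$. These variables remain independent given $\theta$. Any two estimates of one arm now differ by at most $B=2r^{3/2}$.

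**Lemma 2.** *The real and truncated estimates can be coupled so that they all agree with probability at least $1-e^{-q}$. In the truncated model, given any $\theta$,*
$$\|Y_{i,j}-\theta_i\|_{L^q}\le2^{-j/2},\qquad\Pr[|Z_i-\theta_i|>r]\le p:=e^{-Cqr^2/4}.$$

The algorithm computes posteriors in the truncated model, and aborts if it sees data impossible in that model.

**Passes and views.** There are $r$ passes. Each consists of $T$ steps, divided into $r$ blocks of $s$ consecutive steps.

Let $m=\lceil n/(T2^J)\rceil$. Independently for each step $t$, draw a uniform $N_t\in\{0,\dots,m-1\}$ and then $N_t$ independent uniform arms. These are the *pins* of step $t$. All passes use the same pins.

At each step of each pass, an arm has a *state*, consisting of a flag in $\{0,1\}$ and a level in $\{0,\dots,J\}$. States in pass $0$ and at step $0$ are $(0,0)$. An arm's *working level* is its level at the end of the previous block of the same pass, or $0$ in the first block.

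The *view* $\mathcal F^c_t$ at step $t$ of pass $c$ displays:

1. the pins of steps $1,\dots,t$, with their values $V_i$;
2. $Y_{i,0},\dots,Y_{i,\ell}$ for each arm $i$, where $\ell$ is its working level;
3. $Z_i$ for each arm flagged by step $t-1$ of pass $c$;
4. $\tilde Z_i$ for each arm flagged by step $t-1$ of pass $c-1$.

Posteriors are conditioned on the view alone, even if the learner holds more data.

---

**Algorithm 1** Speculative Double Test

1. Obtain all $Y_{i,0}$, all $Z_i$, and $V_i$ for all pins.
2. For $c=1,\dots,r$, for $t=1,\dots,T$, and for each arm $i$ with working level $\ell$, execute Lines 3–5.
3. Set the state of $i$ at $(c,t)$ to the coordinatewise maximum of its states at $(c,t-1)$ and $(c-1,t)$.
4. *Level test.* If $\mathbf E[|V_i-Y_{i,\ell}|^q\mid\mathcal F^c_t]>(1+\frac cr)8^q$, raise its level to at least $\ell+1$.
5. *Flag test.* If $\mathbf E[|V_i-Y_{i,0}|^q\mid\mathcal F^c_t]>(1+\frac cr)(8\sqrt r)^q$, set its flag to $1$ and its level to $J$.
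6. For each $t$ and $i$, choose the estimate $W$ of arm $i$ displayed in $\mathcal F^r_t$ that minimizes $\mathbf E[|V_i-W|^q\mid\mathcal F^r_t]^{1/q}$. Call it $W_t(i)$, and call the minimum $\rho_t(i)$.
7. For each $t$, let $x_t\in X$ maximize $L_t(x)=\langle x,W_t\rangle-e\sum_i|x_i|\rho_t(i)$.
8. In one final round, estimate the values of $x_1,\dots,x_T$, each within $1$ with total failure probability at most $e^{-q}$. Return the candidate with the largest estimate.

---

The level test cannot fire when $\ell=J$, and a flagged arm always has level $J$. Raising a level *requests* all $Y_{i,j}$ up to that level. The algorithm aborts if serving the requests would take more than $nM$ pulls in total.

States increase with both $c$ and $t$. By induction, every view $\mathcal F^{c'}_{t'}$ with $c'\le c$ and $t'\le t$ can be reconstructed from $\mathcal F^c_t$. The views therefore generate $\sigma$-fields that increase in both indices.

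### 2.2 Rounds, Query Cost and Accuracy

Lemmas 3–7 concern the truncated model, with the algorithm run without its cap on requests. Their proofs are in Appendix B. The first says that the passes can overlap in time.

**Lemma 3.** *Algorithm 1 can be executed in $2r$ rounds.*

Let $D^c$ be the set of arms whose states in passes $c$ and $c-1$ differ at some step. The main lemma says that the passes converge quickly under every prior.

**Lemma 4.** *With $\gamma=e^{-4qr^2}$, we have $\mathbf E|D^c|\le\gamma^{c-1}n$ for $1\le c\le r$. Consequently $\Pr[D^r\ne\varnothing]\le e^{-q}$.*

**Lemma 5.** *Lines 1 and 8 use $O(nq/\epsilon^2)$ pulls. With probability at least $1-8e^{-q}$, the requests cost at most $nM$ pulls.*

After convergence, every arm has a small radius $\rho_t(i)$ on average over the steps. This lets us handle an arbitrary $X$ without a union bound over its elements.

**Lemma 6.** *If $D^r=\varnothing$, then $\frac1T\sum_t\rho_t(i)\le49$ for every arm $i$.*

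**Lemma 7.** *The output is $\epsilon$-optimal with probability at least $1-5e^{-q}$.*

By Lemmas 2, 5 and 7, the capped algorithm fails in the real model with probability at most $14e^{-q}\le\delta$. It uses $2r\le R$ rounds and $O(nq/\epsilon^2)$ pulls, where $q=O(\log\frac1\delta+\frac{\log n}{R^3})$. Lemma 1 now gives Theorem 1.

## 3 The Lower Bound

The hard instance is a chain of $R+1$ small layers hidden among the arms. Each layer spells a codeword that gives the location of the next. Noise prevents the learner from reading a layer before locating it, and the distance of the code makes any wrong word costly. Proofs are in Appendix C.

### 3.1 The Decision Set

A *box* in $\mathbb Z_b^m$ is a product of $m$ subsets of $\mathbb Z_b$. It is *large* if it has at least $b^{m/4}$ elements.

**Lemma 8.** *Let $b$ be sufficiently large, $m\ge b^2$, and $1\le|\mathcal P|\le2^m$. There are disjoint nonempty sets $\mathcal C_\pi\subseteq\mathbb Z_b^m$, for $\pi\in\mathcal P$, such that:*

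1. *distinct words of $\bigcup_\pi\mathcal C_\pi$ differ in more than $m/32$ coordinates;*
2. *for each $\pi$ and each large box $S$, a uniform word of $\mathcal C_\pi$ lies in $S$ with probability at most $3|S|/b^m$.*

Put $b=\lfloor n^{1/(6R)}\rfloor$ and $m_j=b^{2(R+2-j)}$ for $1\le j\le R+1$. Since $R\le(\log n)^{1/3}$, the number $b$ eventually exceeds every fixed power of $\log n$.

Layer $j$ has $m_j$ *cells*. Cell $a$ has $b$ *slots* $(a,\sigma)$, one for each $\sigma\in\mathbb Z_b$. There are at most $2b^{2R+3}\le2n^{5/6}$ slots in all.

Let $n_j=n-\sum_{i<j}bm_i$. A *pointer* $\pi_j$ is an injection from the slots of layer $j$ into $[n_j]$. It places these slots on the arms unused by earlier layers, numbered in increasing order. Fix $\pi_1$. Let $\mathcal P_j$ be the set of all pointers for $2\le j\le R+1$, and let $\mathcal P_{R+2}=[100]$.

For $j\le R$ we have $|\mathcal P_{j+1}|\le n^{m_j/b}\le2^{m_j}$, and also $100\le2^{m_{R+1}}$. Thus Lemma 8 gives, for each layer $j$, sets $\mathcal C^j_\pi\subseteq\mathbb Z_b^{m_j}$ indexed by $\pi\in\mathcal P_{j+1}$.

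A *chain* is a sequence $z=(z_1,\dots,z_{R+1})$ of codewords, one per layer. It determines $\pi_{j+1}$ through $z_j\in\mathcal C^j_{\pi_{j+1}}$. The decision $x^z$ puts weight $\frac1{(R+1)m_j}$ on the arm in slot $(a,z_j(a))$, for every cell $a$ of every layer $j$. Let $X$ be the set of these decisions.

Set $g=32(R+1)\epsilon\le1/2$. In the instance $\theta^z$, the arms in slots $(a,\sigma)$ of layer $j$ with $\sigma\ne z_j(a)$ are *bad*, with mean $1/2$. All other arms, including those outside the layers, are *good*, with mean $1/2+g$.

The decision $x^z$ uses only good arms. Consider another chain and the first layer where it differs from $z$. Both chains place this layer on the same arms. The other chain selects a bad arm in more than a $1/32$ fraction of its cells, so it loses more than $\frac g{32(R+1)}=\epsilon$. Hence *an $\epsilon$-optimal output determines $z$, and therefore $\pi_{R+2}$.*

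We draw $\pi_2,\dots,\pi_{R+2}$ independently and uniformly, and then each $z_j$ independently and uniformly from $\mathcal C^j_{\pi_{j+1}}$.

### 3.2 The Opening Game

In the following game, each arm is independently *masked*, with probability $\alpha\ge0.99$ if it is good and $\alpha/(100b^{1/4})$ if it is bad. Initially the player sees which arms are masked, and the types (good or bad) of all other arms.

In round $j$ the player chooses some masked arms to *open*. At the end of that round it learns their types, and it also receives $z_j$ for free. It may open at most $n/100$ arms in total. After round $R$ it wins if it guesses $\pi_{R+2}$.

**Lemma 9.** *Let $N=\lfloor\frac{\log b}{16g^2}\rfloor$. For a suitable $\alpha\ge0.99$, a player can simulate any $R$-round algorithm that makes at most $(N+1)n/100$ pulls.*

**Lemma 10.** *For sufficiently large $n$, every player wins with probability at most $0.04$.*

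Suppose an algorithm with $\delta\le1/3$ makes at most $(N+1)n/200$ expected pulls on every $\theta^z$. Stop it before it exceeds twice that number. By Markov's inequality it still succeeds with probability at least $1/6$, contradicting Lemmas 9 and 10. Its expected cost on some instance is therefore at least
$$\frac{(N+1)n}{200}\ge\frac{n\log b}{3200g^2}=\Omega\Big(\frac{n\log n}{\epsilon^2R^3}\Big).$$
This proves Theorem 2.

## 4 Related Work

**Structured pure exploration.** Combinatorial pure exploration was introduced in [8]. Our problem is also a transductive linear bandit with coordinate measurements, a setting studied through experimental design in [9, 10]. Maiti, Xu and Jamieson [11] characterize non-adaptive PAC selection when the learner samples the decisions themselves, and exhibit a polynomial gain from adaptivity in that model.

**Limited rounds.** Iterated logarithms also govern the noisy computation of OR [12, 13] and sparse product decisions with aggregate feedback [14]. Tuynman and Degenne [15] give instance-dependent bounds on the number of batches. Theorem 2 shows that the iterated-logarithm behavior fails for general decision sets.

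**Sources of the techniques.** The pinning inequality is due to Montanari [16] and to Raghavendra and Tan [17]. Anari, Gao and Rubinstein [18] combined pinning with speculation for parallel sampling; see also [19]. We use pinning to bound the difference between consecutive passes, and the unread estimates make that difference contract. The reduction to a known prior is familiar from bandit regret analysis [20]. The lower bound follows the general pattern of pointer chasing [21], and Lemma 8 uses Janson's coloring method for dependent sums [22].

## 5 Conclusion

For arbitrary decision sets, $R$ rounds divide the logarithmic overhead of uniform sampling by $R^3$, and this is optimal in the worst case. Two questions remain open. Our algorithm uses exact posteriors and a minimax mixture, and we do not know whether an optimization oracle for $X$ allows an efficient version. Also, our hard decisions have unequal weights. Theorem 1 applies to equally weighted $k$-subsets, but a better trade-off may hold for them.

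## A Probability and Entropy Inequalities

**Hoeffding's inequality [23].** An average of $k$ independent $[0,1]$-valued variables deviates from its mean by at least $y$ with probability at most $2e^{-2ky^2}$. The same holds for sampling without replacement.

**Doob's inequality.** A nonnegative martingale with mean $\mu$ ever exceeds $y$ with probability at most $\mu/y$.

**Pinning inequality [16, 17].** Let $V_1,\dots,V_n,G,\Delta$ take finitely many values. Independently of them, draw i.i.d. uniform indices $I_1,I_2,\dots$ in $[n]$ and an independent uniform $N\in\{0,\dots,m-1\}$. Write $\Pi_k=((I_a,V_{I_a}))_{a\le k}$. Let $\tau_i$ be the total variation distance between the laws of $V_i$ given $(G,\Pi_N)$ and given $(G,\Delta,\Pi_N)$. Then
$$\mathbf E\sum_i\tau_i^2\le\frac n{2m}H(\Delta).\tag{1}$$
Indeed, the chain rule gives
$$\sum_{k=0}^{m-1}\frac1n\sum_iI(V_i;\Delta\mid G,\Pi_k)=I(\Pi_m;\Delta\mid G)\le H(\Delta),$$
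and Pinsker's inequality gives $\mathbf E\tau_i^2\le\frac12I(V_i;\Delta\mid G,\Pi_N)$.

**Entropy of a list.** Let $\Delta$ be a random list over an alphabet of size $\Gamma$, with expected length $\mu$. For $0<\zeta\le1$,
$$H(\Delta)\le\mu\log(2\Gamma/\zeta)+\zeta.\tag{2}$$
To see this, give each list of length $k$ the weight $(\zeta/(2\Gamma))^k$. The weights sum to at most $1+\zeta$, and Gibbs' inequality applies.

## B Proofs for Section 2

**Proof of Lemma 1.** With Bernoulli rewards, a finite $X$ and fixed limits, there are finitely many deterministic algorithms. For each $\theta$, the mixtures that succeed with probability at least $1-\delta$ form a closed subset of a compact simplex. By the hypothesis and von Neumann's minimax theorem, any finitely many of these subsets intersect. Hence they all intersect. ∎

**Proof of Lemma 2.** Before rounding, $Y_{i,j}$ deviates from $\theta_i$ by more than $y$ with probability at most
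$$2\exp(-2^{j+1}Cqy^2).\tag{3}$$
Rounding adds at most $2^{-J-1}$. Each of the $n(J+2)$ conditions defining the truncated model therefore fails with probability at most $2e^{-Cqr^3/2}$. Since $n\le e^{qr^3}$, these probabilities sum to at most $e^{-q}$ for large $C$. This gives the coupling.

Truncation at most doubles the probability of any event concerning a single estimate. Integrating (3) bounds the $L^q$ error by $O(2^{-j/2}/\sqrt C)+2^{-J-1}\le2^{-j/2}$. Taking $j=0$ and $y=r/2$ bounds the stated tail by $4e^{-Cqr^2/2}\le p$. ∎

**Proof of Lemma 3.** Execute Line 1 in round $1$. Compute block $h$ of pass $c$ after round $c+h-1$, and serve its requests in round $c+h$.

Besides round $1$, this block needs only states and requested estimates from blocks up to $h-1$ of pass $c$ and blocks up to $h$ of pass $c-1$. In particular, flagging $i$ in pass $c-1$ requests $V_i$, which together with $Z_i$ determines $\tilde Z_i$. By induction, all of this is available after round $c+h-1$.

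The last block is computed after round $2r-1$, and Line 8 takes round $2r$. ∎

**Proof of Lemma 4.** The case $c=1$ is trivial, so fix $c\ge2$. Let $D_t$ be the set of arms whose states in passes $c$ and $c-1$ differ at some step up to $t$. Put $d_t=\mathbf E|D_t|$. Thus $d_0=0$ and $D_T=D^c$.

*Step 1: few new corrections are made.* Let $A_i$ be the event that, at some step, $i$ is flagged in pass $c-1$ but not in pass $c-2$. This event implies $i\in D^{c-1}$.

Up to and including the first step at which pass $c-1$ flags $i$, no pass numbered at most $c-1$ displays $Z_i$ or $\tilde Z_i$. That step (if there is one), and whether pass $c-2$ has flagged $i$ by then, are therefore functions of the pins and the estimates other than $Z_i$ and $\tilde Z_i$. So $A_i$ is independent of $Z_i$ given $\theta$.

Let $U=\{i:A_i\text{ holds and }\tilde Z_i\ne Z_i\}$. If $\tilde Z_i\ne Z_i$, then $|Z_i-\theta_i|>2r-1\ge r$. Lemma 2 gives
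$$\mathbf E|U|\le p\,\mathbf E|D^{c-1}|.\tag{4}$$

*Step 2: the two views differ by a short list.* Let $U_t\subseteq U$ consist of the arms with $\tilde Z_i\ne Z_i$ that are flagged at step $t-1$ in pass $c-1$ but not in pass $c-2$.

Let $\Delta_t$ list one record for each $i\in D_{t-1}\cup U_t$, in increasing order of $i$. The record contains $i$ and, for each of $Y_{i,0},\dots,Y_{i,J},Z_i,\tilde Z_i$, one entry. The entry is the difference from $Y_{i,0}$ if items 2–4 of $\mathcal F^c_t$ display that estimate, and is blank otherwise. Differences are multiples of $2^{-J}$ in $[-B,B]$. The number $\Gamma$ of possible records thus satisfies
$$\log\Gamma\le\log n+O(\log^2r)=O(qr^3).$$

The view $\mathcal F^c_t$ determines $\Delta_t$. Conversely, $\mathcal F^{c-1}_t$ and $\Delta_t$ determine $\mathcal F^c_t$: for an unlisted arm, the only possible new item is $\tilde Z_i$, and it equals the already displayed $Z_i$.

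Set $\zeta=e^{-Cqr^3}$. By (2),
$$H(\Delta_t)\le\log(2\Gamma/\zeta)\,(d_{t-1}+\mathbf E|U|+\zeta).\tag{5}$$

*Step 3: a short list changes few tests.* Let $i\in D_t\setminus D_{t-1}$. It has the same working level in both passes, and Line 3 assigns it its state at $(c-1,t)$. So one of the two tests fires in pass $c$ but not in pass $c-1$.

The thresholds in these passes differ by at least $1/r$. The test takes the conditional expectation of the same $[0,B^q]$-valued function of $V_i$ in both. Hence the two conditional laws of $V_i$ have total variation distance at least $1/(rB^q)$.

Let $G$ be $\mathcal F^{c-1}_t$ without the pins of step $t$. The number and indices of those pins are independent of $(V,G,\Delta_t)$. Inequality (1) gives
$$d_t-d_{t-1}\le r^2B^{2q}\,\frac n{2m}\,H(\Delta_t).\tag{6}$$

*Step 4: contraction.* Put $K=1+r^2B^{2q}\frac nm\log(2\Gamma/\zeta)$. By (5) and (6), the quantity $d_t+\mathbf E|U|+\zeta$ grows by a factor of at most $K$ per step. With (4), this yields
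$$\mathbf E|D^c|\le K^T\big(p\,\mathbf E|D^{c-1}|+\zeta\big).$$

Since $n/m\le T2^J$ and $T\le2r^{3/2}$, we have
$$T\log K=O\big(r^{3/2}(q\log r+\log C)\big)=O(qr^2\log C),$$
with implied constants independent of $C$. For large $C$ it follows that $K^Tp\le\gamma/2$ and $K^T\zeta\le\gamma^r/2$. Induction gives $\mathbf E|D^c|\le\gamma^{c-1}n$.

Finally, $r\ge2$ implies $\gamma^{r-1}n\le e^{-2qr^3}e^{qr^3}\le e^{-q}$. ∎

**Proof of Lemma 5.** Line 1 uses at most $2nM+T(m-1)2^JM\le3nM$ pulls.

To evaluate a candidate $x$ in Line 8, choose arm $i$ with probability $|x_i|$, pull it, and multiply the reward by the sign of $x_i$. With the remaining probability, record $0$. This is unbiased, and $O((q+\log 2T)/u^2)$ repetitions suffice by Hoeffding's inequality. As $T=O(1+\sqrt{\log n})$, all candidates together cost $O(nq/\epsilon^2)$ pulls.

For the requests, first consider pass $1$. For fixed $i$ and $j$, the sequence $\mathbf E[|V_i-Y_{i,j}|^q\mid\mathcal F^1_t]$ is a martingale in $t$. By Lemma 2, its mean is at most $(2\cdot2^{-j/2})^q$. By Doob's inequality and $q\ge6$, the level test ever fires at working level $j$ with probability at most $4^{-q}2^{-3j}$. Likewise, the flag test ever fires with probability at most $4^{-q}r^{-3}$.

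All estimates $Y_{i,j}$ of one arm together cost at most $2^{J+1}M\le4r^3M$. The expected request cost per arm in pass $1$ is therefore at most
$$4^{-q}M\Big(\sum_{j\ge0}2^{j+1}2^{-3j}+4\Big)\le7e^{-q}M.$$

Later passes add requests only for arms in $\bigcup_{c\ge2}D^c$. By Lemma 4, their expected cost is at most $2\gamma n\cdot4r^3M\le e^{-q}nM$. Markov's inequality finishes the proof. ∎

**Proof of Lemma 6.** Fix $i$ and divide the steps of pass $r$ into three classes.

*The level test does not fire.* Then $\rho_t(i)\le2^{1/q}\cdot8\le9$.

*The level test fires and $i$ remains unflagged.* The flag test did not fire, so $\rho_t(i)\le9\sqrt r$. The working level rises after each block containing such a step. There are thus at most $Js$ such steps.

*The level test fires and $i$ is flagged.* The working level is below $J$, so this step lies in the block in which $i$ is first flagged. At the first flagged step, $\rho_t(i)\le B$. At later steps, $D^r=\varnothing$ implies that pass $r-1$ has already flagged $i$. Then $\tilde Z_i$ is displayed, so $\rho_t(i)\le2r$.

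Summing, and using $J\le4\sqrt r$ and $T\ge r^{3/2}$,
$$\frac1T\sum_t\rho_t(i)\le9+\frac{9\sqrt r\,Js+2rs+2r^{3/2}}{rs}\le9+36+2+2=49.\qquad∎$$

**Proof of Lemma 7.** Call step $t$ *valid* if $\langle x_t,V\rangle\ge L_t(x_t)$. Given $\mathcal F^r_t$, the vector $x_t$ is fixed. Minkowski's inequality bounds the conditional $L^q$ norm of $\langle x_t,V-W_t\rangle$ by $\sum_i|x_{t,i}|\rho_t(i)$. By Markov's inequality, each step is invalid with probability at most $e^{-q}$. So more than half the steps are valid, except with probability $2e^{-q}$.

Let $x^*$ be an optimal decision, chosen as a function of $\theta$, and put
$$\xi=\sum_i|x^*_i|\Big(|Z_i-\theta_i|+\sum_{j=0}^J|Y_{i,j}-\theta_i|\Big).$$
Given $\theta$, Lemma 2 yields $\|\xi\|_{L^q}\le1+\sum_j2^{-j/2}\le5$. Thus $\xi\le5e$, except with probability $e^{-q}$. Also $|\langle x^*,W_t-\theta\rangle|\le\xi$ for every $t$.

By Lemmas 4 and 6, except with probability $e^{-q}$, at least half the steps satisfy $\sum_i|x^*_i|\rho_t(i)\le98$. When all three events hold, one of these steps is valid. For that step,
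$$\langle x_t,\theta\rangle\ge L_t(x_t)-1\ge L_t(x^*)-1\ge\langle x^*,\theta\rangle-103e-1.$$
Line 8 loses at most $2$ more, except with probability $e^{-q}$. Finally, $103e+3<300$. ∎

## C Proofs for Section 3

**Proof of Lemma 8.** A Hamming ball of radius $m/32$ has $v\le2^mb^{m/32}$ elements. Give every word an independent uniform priority in $[0,1]$ and an independent uniform label in $\mathcal P$. Let $\mathcal C_\pi$ contain the words with label $\pi$ that have the highest priority in their own ball. Property 1 holds almost surely. Each word belongs to $\mathcal C_\pi$ with probability $\kappa=1/(v|\mathcal P|)$.

Fix $\pi$ and a large box $S$, and let $Q=|\mathcal C_\pi\cap S|$. Each ball meets at most $v^2$ balls, itself included. Greedy coloring splits $S$ into $v^2$ classes, possibly empty, within which the balls are disjoint. Within a class, the membership indicators are independent.

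Hölder's inequality across the classes and Hoeffding's lemma within them give
$$\mathbf Ee^{\lambda(Q-\kappa|S|)}\le e^{\lambda^2v^2|S|/8}\qquad(\lambda\in\mathbb R).$$
Hence
$$\Pr\Big[\big|Q-\kappa|S|\big|\ge\frac{\kappa|S|}2\Big]\le2\exp\Big(-\frac{|S|}{2v^4|\mathcal P|^2}\Big)\le2\exp\Big(-\frac12\Big(\frac{b^{1/8}}{64}\Big)^m\Big).$$

There are at most $2^{bm+m}$ pairs $(S,\pi)$. For large $b$, a union bound shows that some outcome satisfies
$$\tfrac12\kappa|S|\le|\mathcal C_\pi\cap S|\le\tfrac32\kappa|S|$$
for all of them. Comparing $S$ with the full box $\mathbb Z_b^m$ gives Property 2. ∎

**Proof of Lemma 9.** Let $\mu_1$ and $\mu_0$ be the laws of $N$ rewards from a good and a bad arm. Then
$$\mathbf E_{\mu_1}[\mu_1/\mu_0]=(1+4g^2)^N\le b^{1/4}.$$
Put $\Lambda=100b^{1/4}$, and let $\nu$ be the restriction of $\mu_1$ to $\{\mu_1\le\Lambda\mu_0\}$. By Markov's inequality, its mass $\alpha$ is at least $0.99$. Moreover, $\mu_1\ge\nu$ and $\mu_0\ge\nu/\Lambda$.

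For a masked arm, the player draws the first $N$ rewards from $\nu/\alpha$. For an unmasked good or bad arm, it draws them from the normalization of $\mu_1-\nu$ or $\mu_0-\nu/\Lambda$, respectively. Given the types, the rewards have the correct joint law.

The player opens a masked arm in the round in which its pull count first exceeds $N$. It generates further rewards from the known type. At most $n/100$ arms are opened. ∎

**Proof of Lemma 10.** We may assume the player is deterministic. Let $\mathcal H_j$ be everything it has seen before round $j$, for $1\le j\le R+1$. This includes $z_1,\dots,z_{j-1}$, so it determines the location of layer $j$.

Define a box $S_j$ cell by cell. If $\mathcal H_j$ shows a good slot in the cell, take its symbol alone. Otherwise, take the symbols of all masked, unopened slots of the cell. Let $G_j$ be the event that $S_j$ is large.

*Step 1: cutting one link.* Let $\Pr_j$ be the modified experiment in which $z_j$ is uniform on $\mathbb Z_b^{m_j}$, independently of all pointers and all other words. The pointers and the other words keep their original joint law. The layers are still placed by the pointers. We run this experiment until the player announces its choice for round $j$, or its guess if $j=R+1$.

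Let $\omega$ consist of all pointers, all words other than $z_j$, and the masks outside layer $j$. It has the same law in both experiments.

Fix $\omega$ and a history $h$. Because the player is deterministic, $\mathcal H_j=h$ holds exactly when the masks, the supplied words and the recorded types agree with $h$. Given $z_j$, this has probability zero if $z_j\notin S_j$. It has the same probability for all $z_j\in S_j$, since changing $z_j$ within $S_j$ only exchanges the types of masked, unopened slots.

Property 2 of Lemma 8 therefore gives
$$\Pr[\omega,h]\le3\Pr\nolimits_j[\omega,h]\qquad\text{whenever $h$ satisfies }G_j.\tag{7}$$

For $j\le R$, the box $S_{j+1}$ is a function of $(\omega,\mathcal H_j)$. Indeed, it depends only on the placement, types and masks of layer $j+1$ and on the arms opened through round $j$. We define it by the same function under $\Pr_j$. By (7),
$$\Pr[G_j\cap\overline{G_{j+1}}]\le3\Pr\nolimits_j[\overline{G_{j+1}}].\tag{8}$$

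*Step 2: after the cut, openings are random.* Work under $\Pr_j$ with $j\le R$. For $i>j$, give the arm in slot $(a,z_i(a)+\sigma)$ of layer $i$ the *role* $(i,a,\sigma)$. This role is good exactly when $\sigma=0$. Give the arms outside all layers distinct good roles in uniformly random order.

For $i>j$, the pointer $\pi_i$ is uniform given $z_i$, all later pointers and words, and layers $1,\dots,j$. It stays uniform after this shift of its slots. The shifted pointers are therefore independent and uniform, and independent of layers $1,\dots,j$. So the roles are placed uniformly at random on the arms outside those layers.

Condition on layers $1,\dots,j$, on which roles are masked, and on which arms are masked. Outside those layers, the matching between masked arms and masked roles is uniform. Even if opening an arm revealed its role, each opening would reveal a uniform role among the masked roles not yet seen. By adding extra openings, we see that the roles opened through round $j$ lie in a uniformly random set of $\lfloor n/100\rfloor$ masked roles, whenever that many exist.

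*Step 3: the next box is large.* Write $m=m_{j+1}\ge b^2$ and $w=2\lceil\sqrt b\rceil$. A cell has $\Omega(b^{3/4})$ masked bad slots in expectation. By Hoeffding's inequality, the following hold except with probability $ne^{-\Omega(\sqrt b)}$:

- at least $n/2$ roles are masked;
- at least $0.9m$ good slots of layer $j+1$ are masked;
- every cell of layer $j+1$ has at least $w$ masked bad slots.

Designate the first $w$ masked bad roles in each cell. The random set of Step 2 has density at most $1/50$ among the masked roles. Except with probability $e^{-\Omega(m)}$, it contains at most $0.1m$ good roles of layer $j+1$ and at most $0.1wm$ designated roles.

In that case, at most $0.2m$ cells have more than half of their designated slots opened. So at least $0.6m$ cells show no good slot and retain at least $\sqrt b$ masked, unopened slots. This gives $|S_{j+1}|\ge b^{0.3m}$.

Since $\sqrt b/\log n\to\infty$, we conclude that $\Pr_j[\overline{G_{j+1}}]\le1/n$ for large $n$. The same count with no openings gives $\Pr[\overline{G_1}]\le1/n$.

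*Step 4: the guess.* Under $\Pr_{R+1}$, the label $\pi_{R+2}$ is independent of $\mathcal H_{R+1}$. The player then wins with probability at most $1/100$. Combining (7), (8) and Step 3,
$$\Pr[\text{win}]\le\Pr[\overline{G_1}]+\sum_{j=1}^R\Pr[G_j\cap\overline{G_{j+1}}]+\Pr[G_{R+1}\cap\text{win}]\le\frac{3R+1}n+\frac3{100}\le0.04.\qquad∎$$
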